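\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\iid}{\mathrm{iid}}
\newcommand{\Vl}{V_{\mathrm{lin}}}
\newcommand{\Vn}{V_{\mathrm{nl}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\Av}{Av}

\title{How Much Can Shared Noise Help Parallel Langevin Chains?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When $K$ unadjusted Langevin chains are driven by Gaussian draws that sum to
zero, their average carries no injected noise on a quadratic target. For an
$m$-strongly convex, $L$-smooth potential on $\R^d$ with $\rho$-Lipschitz
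Hessian, Farell recently bounded the last-step variance, relative to
independent chains, by a multiple of $\rho^2dL/m^4$. We determine the exact
worst-case ratio over all $m$-strongly convex, $L$-smooth potentials, all
dimensions, all run lengths and all linear estimates. The answer is explicit
for every cross-chain correlation matrix and every step size up to $2/(m+L)$,
and it needs no third derivative. For centered noise and small steps it tends
to $\frac K{K-1}\bigl(\frac{\kappa-1}{\kappa+3}\bigr)^2$, where $\kappa=L/m$.
Centering therefore helps in every dimension when $\kappa\le8K-7$, and it can
hurt at larger condition numbers. With a Lipschitz Hessian, the same theorem
replaces $\rho^2dL/m^4$ by $\rho^2d/m^3$, with the best possible constant in
each dimension. Finally, an explicit equicorrelated Gaussian coupling is
minimax among all target-independent ways of supplying fresh noise, including
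non-Gaussian and history-dependent ones. Its worst-case ratio is always below
one.
\end{abstract}

\section{Introduction}

Suppose that $K$ copies of the unadjusted Langevin algorithm (ULA) are averaged
to estimate a posterior mean. Correlating their Gaussian draws leaves the law
of each chain, and so the bias, as it was. The correlation is usually chosen
before much is known about the target. What variance reduction can then be
promised, and which choice promises the most?

Farell~\cite{farell} answers this for quadratic targets with an exact
covariance identity: draws that sum to zero contribute no variance to any
linear estimate. His extension to other targets
\cite[Theorem~3]{farell} states that, for a zero-sum correlation matrix $C$,
\begin{equation}\label{eq:old}
 \frac{\Var_C(a^\top\bar X_T)}{\Var_\iid(a^\top\bar X_T)}
 \le15.6\,\lambda_{\max}(C)\,\frac{\rho^2dL}{m^4}.
\end{equation}
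Here $\bar X_T$ is the average state at the last step, the chains share a
deterministic start, the step size satisfies $\eta\le1/(2L)$, and
$T\ge\lceil\ln(3/2)/(\eta L)\rceil$. This bound shows a gain only when $\rho$
is of order $d^{-1/2}$ or smaller. It does not compare time averages, and it
has no matching lower bound.

We find the exact worst case and the coupling that minimizes it. That coupling
shrinks the average draw. From independent standard Gaussian vectors
$G_1,\dots,G_K$ with average $\bar G$, it forms
\begin{equation}\label{eq:construct}
 \xi^{(i)}=\sqrt{1-c}\,(G_i-\bar G)+\sqrt{1+(K-1)c}\;\bar G,
\end{equation}
with an explicit negative correlation $c$. On well-conditioned targets the best
value is $c=-1/(K-1)$, which is full centering. On badly conditioned targets
part of the average should be kept (Table~\ref{tab:worst}).

\begin{table}[ht]
\centering\small
\caption{Worst-case variance relative to independent chains, for $K=8$ and
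$\eta\to0$, when only the condition number is known. The entries evaluate the
formulas of Theorem~\ref{thm:minimax}. A value above one means that the
coupling loses on some target.}\label{tab:worst}
\medskip
\begin{tabular}{lcccc}
\toprule
 & $\kappa=2$ & $\kappa=10$ & $\kappa=50$ & $\kappa=100$\\
\midrule
antithetic pairs & 0.080 & 0.959 & 1.710 & 1.848\\
full centering & 0.046 & 0.548 & 0.977 & 1.056\\
minimax coupling & 0.046 & 0.548 & 0.957 & 0.989\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Contributions.}
Theorem~\ref{thm:panel} carries the covariance identity of \cite{farell} to
nonquadratic targets, with a remainder bounded in positive-semidefinite order
by a dimension-free multiple of the innovation sensitivity matrix. It covers
all linear estimates at once, every horizon, and Gaussian starts. In the
setting of \eqref{eq:old} it lowers the bound by a factor of at least
$42\kappa$ (Corollary~\ref{cor:explicit}), and the resulting order is optimal
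(Proposition~\ref{prop:lip}). Theorem~\ref{thm:minimax} shows that the variance
ratio in Theorem~\ref{thm:panel} is the exact worst case, and identifies the
minimax coupling. Proposition~\ref{prop:convex} gives a horizon-dependent
version without strong convexity.

\section{Background}\label{sec:background}

\subsection{Parallel ULA and linear estimates}
For $K\ge2$ and $i=1,\dots,K$, the chains evolve by
\begin{equation}\label{eq:ula}
 X_{t+1}^{(i)}=X_t^{(i)}-\eta\nabla U(X_t^{(i)})+\sqrt{2\eta}\,\xi_t^{(i)},
 \qquad X_0^{(i)}=x_{\mathrm{in}}+\Sigma_0^{1/2}\zeta^{(i)},
\end{equation}
where $\zeta^{(i)}$ and the innovations $\xi_t^{(i)}$ are standard Gaussian.
Except in Section~\ref{sec:convex}, we assume that $U\in C^2(\R^d)$ and
\begin{equation}\label{eq:assume}
 mI\preceq\nabla^2U\preceq LI,\qquad 0<m<L,\qquad
 0<\eta\le\frac2{m+L},\qquad 0\preceq\Sigma_0\preceq\frac Im.
\end{equation}
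A common deterministic start has $\Sigma_0=0$. Any Gaussian start satisfies
the last condition after $m$ is lowered. We write
\[
 \kappa=\frac Lm,\quad \mu=\frac{L+m}2,\quad \delta=\frac{L-m}2,\quad
 q=1-\eta m\in(0,1),\quad \sigma^2=\frac{2\eta}{1-q^2}=\frac2{m(1+q)}.
\]

A \emph{linear estimate} is $\widehat\theta=\sum_{t=0}^Ta_t^\top\bar X_t$, with
deterministic $a_t\in\R^d$ and $\bar X_t=K^{-1}\sum_iX_t^{(i)}$. Last-step
projections and time averages after burn-in are examples. As in \cite{farell},
a finite family of such estimates is called a \emph{panel}. The estimate is the
average over chains of the one-chain statistic $F=\sum_ta_t^\top X_t$. With $P$
the ULA kernel, put
\begin{equation}\label{eq:phi}
 \phi_T(x)=a_T^\top x,\qquad \phi_t(x)=a_t^\top x+P\phi_{t+1}(x),\qquad
 \bar u_t=\E\nabla\phi_t(X_t).
\end{equation}
The vector $\bar u_t$ is the mean sensitivity of $F$ to the state at step $t$.
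It depends only on the law of one chain.

\subsection{Coupling constructions}
A $K\times K$ matrix is \emph{admissible} if it is a correlation matrix. In a
Gaussian coupling, the stacked vector $(\zeta^{(i)})_i$ has covariance
$B\otimes I_d$ and each $(\xi_t^{(i)})_i$ has covariance $C\otimes I_d$, with
$B$ and $C$ admissible. These vectors are Gaussian and mutually independent.
We write $\Cov_C$ for the case $B=C$ and $\Cov_\iid$ for $B=C=I_K$. When
$\Sigma_0=0$ the matrix $B$ has no effect, and we take $B=C$. Two scalars will
describe a coupling:
\[
 \alpha(C)=\frac{\one^\top C\one}{K^2},\qquad \beta(C)=\frac{\|C\|_F^2}{K^2}.
\]
The matrix is \emph{zero-sum} if $\alpha(C)=0$. The construction
\eqref{eq:construct} has matrix $C(c)=(1-c)I_K+c\one\one^\top$. Centering is
$C_\star=C(-1/(K-1))$, with $\beta=1/(K-1)$. Antithetic pairs, at even $K$, are
zero-sum with $\beta=2/K$.

Our lower bound applies to a wider class. A \emph{noise rule} specifies, for
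each $d$ and $T$, a joint law of the innovations under which every
$\xi_t^{(i)}$ is $N(0,I_d)$ given all draws of all chains before step $t$. Each
chain then has the ordinary ULA law. The rule may be non-Gaussian, may change
with time, and may depend on earlier draws. It may use the constants that
define the class of targets, but not $U$ itself or the estimate.

\subsection{Related work}
Antithetic sampling is due to Hammersley and Morton~\cite{hm}. For Markov
chains, Frigessi, G{\aa}semyr and Rue~\cite{fgr} and Craiu and Meng~\cite{cm}
prove that it reduces variance under monotonicity assumptions. Multivariate
Langevin updates need not satisfy those assumptions. N\"usken and
Pavliotis~\cite{np} study state-dependent couplings tuned to an observable
through a Poisson equation. For a single draw, Koike, Lin and Wang~\cite{klw}
prove a robust optimality property of negatively dependent vectors with
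constant sum. Rowland et al.~\cite{rowland} compare couplings by averaging over
the integrand, as our lower bound also does.

The closest work is \cite{farell}. Besides the setting, we take from it the
idea of expanding a trajectory statistic in Hermite polynomials of the
innovations \cite[Theorem~2 and Corollary~5]{farell}. That expansion bounds the
ratio for centering by $K/(K-1)$. To obtain a gain one must also know how much
of the variance lies in degree one. Our main task is to find the least possible
share.

Several tools in the upper bound are known. Martingale decompositions of
Markov-chain averages appear in \cite{jo} and, combined with the Gaussian
Poincar\'e inequality for ULA, in \cite{bdm}. Differentiating the backward
equation is the idea of the Helffer--Sj\"ostrand representation~\cite{hs}.
Poincar\'e constants are propagated along ULA in \cite{vw}. The resulting bound
on maximal correlation is an instance of a theorem of Klartag and
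Ordentlich~\cite[Theorem~1.1]{ko}, and \cite{lmw} gives an entropic version for
ULA. We include short proofs of the facts that we use. The Frobenius-Lipschitz
condition on the Hessian was used for sampling by Chen and Gatmiry~\cite{cg}.

\section{The nonlinear variance of one chain}\label{sec:one}

If the Hessian is constant, $F$ is an affine function of the Gaussian inputs.
We measure the departure from this case by the fluctuation of
$H_t=\nabla^2U(X_t)$ along one chain. Let $\nu\in[0,\delta]$ be any number with
\begin{equation}\label{eq:nu}
 \E\,|(H_t-\E H_t)z|^2\le\nu^2|z|^2\qquad(z\in\R^d,\ 0\le t<T).
\end{equation}
This is no extra assumption. Since $\|H_t-\mu I\|\le\delta$, the value
$\nu=\delta$ is always valid. Define
\begin{equation}\label{eq:omega}
 h(b)=\mu-\sqrt{\delta^2-b^2},\qquad g(b)=\frac b{m+q\,h(b)},\qquad
 \Omega=\frac{1+q^2}2\max_{0\le b\le\nu}g(b)^2.
\end{equation}
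The number $h(b)$ is the smallest possible diagonal entry of a symmetric
$2\times2$ matrix with off-diagonal entry $b$ and spectrum in $[m,L]$.

Expand $F$ in Hermite polynomials of $(\zeta,\xi_0,\dots,\xi_{T-1})$. Let $\Vl$
be the variance of its degree-one part, and let $\Vn=\Var F-\Vl$.

\begin{proposition}[Share of the higher degrees]\label{prop:share}
Under \eqref{eq:assume} and \eqref{eq:nu},
\[
 \Vl=\bar u_0^\top\Sigma_0\bar u_0+2\eta\sum_{t=1}^T|\bar u_t|^2,\qquad
 \Vn\le\Omega\cdot2\eta\sum_{t=1}^T|\bar u_t|^2.
\]
\end{proposition}

\emph{Proof sketch.} The means of the sensitivities $\nabla\phi_t(X_t)$
determine $\Vl$, and their fluctuations control $\Vn$. One step backwards in
time damps a fluctuation in two ways. Conditioning on the previous state
shrinks it by $q$, and it is then multiplied by $I-\eta H_t$. The same matrix
creates new fluctuation from the mean. The bounds on $H_t$ tie creation at rate
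$b$ to damping at rate at least $h(b)$, and $g(b)$ is the level at which these
balance. Appendix~\ref{app:one} gives the full proof.

\section{Panel covariance on nonquadratic targets}\label{sec:panel}

For a panel $\widehat\theta_1,\dots,\widehat\theta_n$, let $\bar u_{jt}$ be the
mean sensitivities of entry $j$, and set
\[
 (M_0)_{jk}=\bar u_{j0}^\top\Sigma_0\bar u_{k0},\qquad
 (M_\xi)_{jk}=2\eta\sum_{t=1}^T\bar u_{jt}^\top\bar u_{kt}.
\]
Neither matrix depends on the coupling.

\begin{theorem}[Panel covariance and variance ratio]\label{thm:panel}
Assume \eqref{eq:assume} and \eqref{eq:nu}. For every $d$, every $T$, every
panel and all admissible $B$ and $C$,
\begin{equation}\label{eq:panel}
\begin{gathered}
 \Cov(\widehat\theta_1,\dots,\widehat\theta_n)
 =\alpha(B)M_0+\alpha(C)M_\xi+\mathcal E,\\
 0\preceq\mathcal E\preceq\max\{\beta(B),\beta(C)\}\,\Omega\,M_\xi.
\end{gathered}
\end{equation}
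Moreover, the covariance matrices of the panel satisfy
\begin{equation}\label{eq:ratio}
 \Cov_C\preceq\mathcal R(C)\,\Cov_\iid,\qquad
 \mathcal R(C)=K\max\Bigl\{\alpha(C),\
 \frac{\alpha(C)+\Omega\beta(C)}{1+\Omega}\Bigr\}.
\end{equation}
\end{theorem}

\emph{Proof sketch.} Averaging over chains multiplies a degree-one variance by
$\alpha$ and a higher-degree variance by at most $\beta$.
Proposition~\ref{prop:share} applies to every linear combination of the panel,
so the scalar bounds become matrix bounds (Appendix~\ref{app:panel}).

\medskip
A quadratic target has $\nu=0$ and hence $\mathcal E=0$. The matrices $M_0$ and
$M_\xi$ are then those of \cite[Theorem~1]{farell}, and we recover that
identity under \eqref{eq:assume}. For other targets the constant has simple
bounds.

\begin{corollary}[Zero-sum noise]\label{cor:explicit}
For zero-sum $C$,
\[
 \mathcal R(C)=\frac{\|C\|_F^2}K\,\frac{\Omega}{1+\Omega}.
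\]
\begin{itemize}
\item[(i)] With no further assumption, one may take $\nu=\delta$, which gives
\[
 \Omega=\frac{(1+q^2)(\kappa-1)^2}{8(1+q)(1+q\kappa)}<\frac{\kappa-1}8.
\]
In particular, $\mathcal R(C_\star)<1$ whenever $\kappa\le8K-7$.
\item[(ii)] If $\|\nabla^2U(x)-\nabla^2U(y)\|_F\le\rho_F|x-y|$, one may take
$\nu=\min\{\delta,\sigma\rho_F\}$, which gives
\[
 \Omega\le\frac{1+q^2}{(1+q)^3}\,\frac{\rho_F^2}{m^3}.
\]
\item[(iii)] If $\nabla^2U$ is $\rho$-Lipschitz in operator norm, then
\begin{equation}\label{eq:new}
 \Cov_C\preceq\frac{1+q^2}{(1+q)^3}\,\frac{\|C\|_F^2}K\,
 \frac{\rho^2d}{m^3}\,\Cov_\iid.
\end{equation}
\end{itemize}
\end{corollary}

For $\eta\le1/(2L)$ we have $q\ge1/2$, so the first factor in \eqref{eq:new}
lies between $1/4$ and $10/27$. Also $\|C\|_F^2/K\le\lambda_{\max}(C)$. Thus
\eqref{eq:new} improves \eqref{eq:old} by a factor of at least $42\kappa$. The
appendix of \cite{farell} notes that $15.6$ can be halved, and against that
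constant the factor is $21\kappa$. For a product target $\rho_F=\rho$, so (ii)
also removes the factor $d$.

Part (i) applies where \eqref{eq:old} gives nothing. For example, eight
centered chains have smaller variance than eight independent chains for every
nonconstant linear estimate, on every target with $\kappa\le57$, in any
dimension. The biases agree, so the mean-squared error is smaller too.

\section{Worst-case targets and the optimal coupling}\label{sec:minimax}

Could a better argument lower $\mathcal R(C)$, or could a more elaborate noise
rule do better? Non-Gaussian draws can improve on centering for one fixed
quadratic observable \cite[Proposition~3]{farell}. In the worst case over
targets they cannot.

Fix $K,m,L,\eta$ as in \eqref{eq:assume} and $0<\nu\le\delta$. Start all chains
at zero. The \emph{worst-case ratio} of a noise rule is the supremum of
$\Var\widehat\theta/\Var_\iid\widehat\theta$ over all $d$ and $T$, all
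potentials satisfying \eqref{eq:assume} and \eqref{eq:nu}, and all linear
estimates with $\Var_\iid\widehat\theta>0$. At $\nu=\delta$ the class contains
every $m$-strongly convex, $L$-smooth $C^2$ potential.

\begin{theorem}[Exact worst case and minimax coupling]\label{thm:minimax}
\leavevmode
\begin{itemize}
\item[(i)] For every admissible $C$, the Gaussian coupling has worst-case ratio
exactly $\mathcal R(C)$.
\item[(ii)] The smallest worst-case ratio of any noise rule is
\[
 \mathcal R_{\min}=
 \begin{cases}
 \dfrac K{K-1}\,\dfrac\Omega{1+\Omega},&\Omega\le(K-1)/2,\\[3mm]
 1-\dfrac{K-1}{4\Omega(1+\Omega)},&\Omega\ge(K-1)/2.
 \end{cases}
\]
It is below one. It is attained by \eqref{eq:construct} with
\[
 c=c_{\mathrm{opt}}=-\min\Bigl\{\frac1{K-1},\ \frac1{2\Omega}\Bigr\},
\]
and by no other admissible matrix.
\item[(iii)] Every noise rule whose innovations sum to zero at each step has
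worst-case ratio at least $\mathcal R(C_\star)$.
\end{itemize}
\end{theorem}

\emph{Proof sketch.} In high dimension, a normalized traceless quadratic form
in the state behaves like one more coordinate, but its driving noise has degree
two. We build a convex potential that links this form to a true coordinate with
strength $b$. The time average of that coordinate is then asymptotically a sum
of a linear and a quadratic martingale, with variances in the proportion
$1:\Omega$. A noise rule does not know how the potential is oriented. After
averaging over rotations, both variances depend only on the Gram matrices of
$K$ autoregressive chains. Jensen's inequality reduces these to a single
admissible matrix. Appendix~\ref{app:lower} gives the full proof.

\medskip
At $\nu=\delta$ and as $\eta\to0$, we have
$\Omega/(1+\Omega)\to(\kappa-1)^2/(\kappa+3)^2$. In this limit, antithetic
pairs can lose to independent chains exactly when
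$\kappa>5+4\sqrt2\approx10.7$. Eight centered chains can lose exactly when
$\kappa>29+8\sqrt{14}\approx58.9$. So strong convexity alone does not make
zero-sum noise beneficial, even for a posterior mean.

These examples have growing dimension. The Lipschitz bound is sharp in each
fixed dimension.

\begin{proposition}[Optimal constant for a Lipschitz Hessian]\label{prop:lip}
Fix $d\ge1$, a zero-sum $C$, and $m,L,\eta$ as in \eqref{eq:assume}. No smaller
number can replace $(1+q^2)/(1+q)^3$ in \eqref{eq:new} for all $\rho$, $U$ and
$T$. If only last-step estimates from a common deterministic start are
considered, no number below $1/6$ can replace it.
\end{proposition}

The example is a small cubic perturbation of a Gaussian
(Appendix~\ref{app:lip}). It shows that $\rho^2d/m^3$ is the correct order for
the quantity in \eqref{eq:old}.

\section{Targets without strong convexity}\label{sec:convex}

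A logistic posterior with an unpenalized intercept is convex but not strongly
convex, so it lies outside \eqref{eq:old}. Over a finite run, the damping that
comes from conditioning is still present.

\begin{proposition}[Convex targets]\label{prop:convex}
Let $U\in C^2$ with $0\preceq\nabla^2U\preceq LI$, let $0<\eta\le1/L$, and use
a common deterministic start. For $T\ge1$, both conclusions of
Theorem~\ref{thm:panel} hold with $\Omega=\eta LT/2$.
\end{proposition}

Appendix~\ref{app:convex} gives the proof. With this value of $\Omega$, the
correlation $c_{\mathrm{opt}}$ strictly improves on independent chains for
every smooth convex target. The guaranteed gain is small once $\eta LT$ is much
larger than $K$.

\section{Limitations and conclusion}

The results describe worst cases, and a particular posterior may allow a much
larger gain. Theorem~\ref{thm:minimax} lets the dimension grow with $K$ fixed,
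and it excludes couplings that inspect the gradients or the states. It says
nothing against such couplings, or against non-Gaussian designs in low
dimension. For Lipschitz Hessians we have found the best linear bound in
$\rho^2d/m^3$, but not the exact worst case at each value of that quantity.
Without strong convexity our bound weakens with the horizon. We do not treat
Metropolis corrections.

Within these limits, the choice of noise depends on one number, $\Omega$. Full
centering is minimax for $\Omega\le(K-1)/2$, and it never loses to independent
chains exactly when $\Omega\le K-1$. Beyond the first threshold, the
correlation $-1/(2\Omega)$ gives the best available guarantee.

\begin{thebibliography}{99}\small
\bibitem{bdm} N.~Brosse, A.~Durmus and \'E.~Moulines. Normalizing constants of
log-concave densities. \emph{Electron. J. Stat.}, 2018. arXiv:1707.00460.
\bibitem{cg} Y.~Chen and K.~Gatmiry. When does Metropolized Hamiltonian Monte
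Carlo provably outperform Metropolis-adjusted Langevin algorithm? Preprint,
2023.
\bibitem{cfm} D.~Cordero-Erausquin, M.~Fradelizi and B.~Maurey. The (B)
conjecture for the Gaussian measure of dilates of symmetric convex sets and
related problems. \emph{J. Funct. Anal.}, 214, 2004.
\bibitem{cm} R.~V. Craiu and X.-L. Meng. Multiprocess parallel antithetic
coupling for backward and forward Markov chain Monte Carlo. \emph{Ann.
Statist.}, 33:661--697, 2005.
\bibitem{farell} R.~Farell. How should parallel Langevin chains share noise?
\emph{NeurIPS}, 2026. arXiv:2611.19784.
\bibitem{fgr} A.~Frigessi, J.~G{\aa}semyr and H.~Rue. Antithetic coupling of
two Gibbs sampler chains. \emph{Ann. Statist.}, 28:1128--1149, 2000.
\bibitem{hm} J.~M. Hammersley and K.~W. Morton. A new Monte Carlo technique:
antithetic variates. \emph{Proc. Cambridge Philos. Soc.}, 52, 1956.
\bibitem{hs} B.~Helffer and J.~Sj\"ostrand. On the correlation for Kac-like
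models in the convex case. \emph{J. Stat. Phys.}, 74, 1994.
\bibitem{janson} S.~Janson. \emph{Gaussian Hilbert Spaces}. Cambridge
University Press, 1997.
\bibitem{jo} A.~Joulin and Y.~Ollivier. Curvature, concentration and error
estimates for Markov chain Monte Carlo. \emph{Ann. Probab.}, 38, 2010.
\bibitem{ko} B.~Klartag and O.~Ordentlich. The strong data processing
inequality under the heat flow. arXiv:2406.03427, 2024.
\bibitem{klw} T.~Koike, L.~Lin and R.~Wang. Joint mixability and notions of
negative dependence. \emph{Math. Oper. Res.}, 2024.
\bibitem{lmw} J.~Liang, S.~Mitra and A.~Wibisono. On independent samples along
the Langevin diffusion and the unadjusted Langevin algorithm.
arXiv:2402.17067, 2024.
\bibitem{np} N.~N\"usken and G.~A. Pavliotis. Constructing sampling schemes via
coupling: Markov semigroups and optimal transport. \emph{SIAM/ASA J. Uncertain.
Quantif.}, 7:324--382, 2019.
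\bibitem{rowland} M.~Rowland, K.~Choromanski, F.~Chalus, A.~Pacchiano,
T.~Sarl\'os, R.~E. Turner and A.~Weller. Geometrically coupled Monte Carlo
sampling. \emph{NeurIPS}, 2018.
\bibitem{vw} S.~S. Vempala and A.~Wibisono. Rapid convergence of the unadjusted
Langevin algorithm: isoperimetry suffices. \emph{NeurIPS}, 2019.
arXiv:1903.08568.
\end{thebibliography}

\appendix

\section{Single-chain proof}\label{app:one}

Write $\Phi(x)=x-\eta\nabla U(x)$ and $A(x)=I-\eta\nabla^2U(x)$. Since
$\eta\mu\le1$, we have $\|A(x)\|\le1-\eta\mu+\eta\delta=q$. If $f$ is $C^1$
with bounded gradient, then so is $Pf$, and $\nabla Pf=A\,P\nabla f$.

For such an $f$ and a standard Gaussian vector $G$, we use a known refinement
of the Gaussian Poincar\'e inequality (see \cite{cfm}):
\begin{equation}\label{eq:half}
 \Var f(G)\le\tfrac12\E|\nabla f(G)|^2+\tfrac12|\E\nabla f(G)|^2
 \le\E|\nabla f(G)|^2.
\end{equation}
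To check it, let $e_j$ be the variance in Hermite degree $j\ge1$. Then
$\Var f=\sum_je_j$, $\E|\nabla f|^2=\sum_jje_j$ and $|\E\nabla f|^2=e_1$.

\begin{lemma}[Known bounds along ULA, after \cite{vw,ko}]\label{lem:chain}
For every $t\ge0$:
\begin{itemize}
\item[(i)] $\Var f(X_t)\le\sigma^2\E|\nabla f(X_t)|^2$ if $f$ is $C^1$ with
bounded gradient;
\item[(ii)] $\Var Pf(X_t)\le q^2\Var f(X_{t+1})$ if $f$ is bounded and
measurable.
\end{itemize}
\end{lemma}

\begin{proof}
Part (i) holds at $t=0$ because $\Sigma_0\preceq I/m\preceq\sigma^2I$. If it
holds at $t$, then
\[
 \Var f(X_{t+1})=\E\Var(f(X_{t+1})\mid X_t)+\Var Pf(X_t)
 \le(2\eta+q^2\sigma^2)\,\E|\nabla f(X_{t+1})|^2,
\]
and $2\eta+q^2\sigma^2=\sigma^2$.

For (ii), differentiating the Gaussian density gives
\[
 \nabla Pf(x)=(2\eta)^{-1/2}A(x)\,\E\bigl[G\,f(\Phi(x)+\sqrt{2\eta}\,G)\bigr].
\]
By Bessel's inequality,
$|\nabla Pf(x)|^2\le\frac{q^2}{2\eta}\Var(f(X_{t+1})\mid X_t=x)$. Apply (i) to
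$Pf$ and use $\sigma^2/(2\eta)=1/(1-q^2)$:
\[
 \Var Pf(X_t)\le\frac{q^2}{1-q^2}\bigl(\Var f(X_{t+1})-\Var Pf(X_t)\bigr).
\]
Rearranging proves (ii).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:share}]
\emph{Step 1 (martingale increments).} Each $\phi_t$ is $C^1$ with bounded
gradient. Put
\[
 v_t=\nabla\phi_t(X_t)-\bar u_t,\qquad w_t=\E[v_{t+1}\mid X_t],\qquad
 N_0^2=\E|v_0|^2,\qquad N^2=\sum_{t=1}^T\E|v_t|^2.
\]
Note that $v_T=0$. Lemma~\ref{lem:chain}(ii), applied to each coordinate of
$\nabla\phi_{t+1}$, gives
\begin{equation}\label{eq:w}
 \sum_{t=0}^{T-1}\E|w_t|^2\le q^2N^2.
\end{equation}
The recursion \eqref{eq:phi} telescopes to
\[
 F-\E F=\bigl[\phi_0(X_0)-\E\phi_0(X_0)\bigr]
 +\sum_{t=0}^{T-1}\bigl[\phi_{t+1}(X_{t+1})-P\phi_{t+1}(X_t)\bigr].
\]
Gaussian integration by parts gives $\E[F\zeta]=\Sigma_0^{1/2}\bar u_0$ and
$\E[F\xi_t]=\sqrt{2\eta}\,\bar u_{t+1}$. The degree-one part of $F$ is
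therefore
$\bar u_0^\top\Sigma_0^{1/2}\zeta+\sqrt{2\eta}\sum_t\bar u_{t+1}^\top\xi_t$,
which proves the formula for $\Vl$.

Subtract each linear term from the corresponding bracket. The results are again
martingale differences. The first has gradient $\Sigma_0^{1/2}v_0$ in $\zeta$,
with mean zero. The one at step $t$ has gradient $\sqrt{2\eta}\,v_{t+1}$ in
$\xi_t$, with mean $\sqrt{2\eta}\,w_t$ given $X_t$. Applying \eqref{eq:half}
conditionally and then \eqref{eq:w}, we obtain
\begin{equation}\label{eq:vn}
 \Vn\le\frac{N_0^2}{2m}+\eta(1+q^2)N^2.
\end{equation}

\emph{Step 2 (the backward equation).} Consider sequences
$y=(y_0,\dots,y_{T-1})$ of random vectors, with the Hilbert norm
$\|y\|^2=\sum_t\E|y_t|^2$. Let $\Pi$ be the orthogonal projection
$(\Pi y)_t=y_t-\E y_t$. Let $(\Delta y)_t=(H_t-\mu I)y_t$, so that
$\|\Delta\|\le\delta$. Put $z_t=\bar u_{t+1}$. Differentiating \eqref{eq:phi}
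gives
\[
 \nabla\phi_t(X_t)=a_t+(I-\eta H_t)(z_t+w_t).
\]
Since $a$ and $z$ are deterministic and $w$ has mean zero, applying $\Pi$
yields
\[
 v=(1-\eta\mu)w-\eta\,\Pi\Delta(z+w).
\]
We have $z\perp w$, and $\|\Pi\Delta z\|\le\nu\|z\|$ by \eqref{eq:nu}. For
$\lambda\in[0,1]$, split $z+w=(1-\lambda)z+(\lambda z+w)$. With \eqref{eq:w}
this gives
\begin{equation}\label{eq:split}
 \|v\|\le\eta(1-\lambda)\nu\|z\|+q(1-\eta\mu)N
 +\eta\delta\sqrt{\lambda^2\|z\|^2+q^2N^2}.
\end{equation}
Also $\|v\|^2=N_0^2+N^2$. If $\nu=0$, the choice $\lambda=0$ gives
$\|v\|\le q^2\|v\|$. Then $v=0$ and $\Vn=0$. From now on let $\nu>0$.

\emph{Step 3 (the choice of $\lambda$).} Put $D=m+q\mu$. The derivative $g'(b)$
has the sign of
\begin{equation}\label{eq:sign}
 D-\frac{q\delta^2}{\sqrt{\delta^2-b^2}},
\end{equation}
which decreases from a positive value to $-\infty$ on $[0,\delta)$. Let $b>0$
be the maximizer in \eqref{eq:omega}, and write $k=\sqrt{\delta^2-b^2}$,
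$h=h(b)$ and $g=g(b)$. Then $k\ge q\delta^2/D>0$, and either $k=q\delta^2/D$ or
$b=\nu$. Take $\lambda=qgb/k$. Since $m+qh=D-qk$,
\[
 1-\lambda=\frac{D-q\delta^2/k}{m+qh}.
\]
Hence $\lambda\in[0,1]$, and in both cases
$(1-\lambda)\nu=(1-\lambda)b=(D-q\delta^2/k)g$. With $Z=g\|z\|$, inequality
\eqref{eq:split} becomes
\[
 \|v\|\le\eta\Bigl(D-\frac{q\delta^2}k\Bigr)Z+q(1-\eta\mu)N
 +\frac{\eta q\delta^2}k\sqrt{\frac{b^2Z^2+k^2N^2}{\delta^2}}.
\]
The three coefficients are nonnegative, and their sum is
$\eta D+q-\eta q\mu=1$. Convexity of the square and $b^2+k^2=\delta^2$ give
\[
 N_0^2+N^2\le(1-\vartheta)Z^2+\vartheta N^2,\qquad
 \vartheta=q(1-\eta\mu)+\eta qk=1-\eta(m+qh).
\]
Therefore
\begin{equation}\label{eq:energy}
 \frac{N_0^2}{m+qh}+\eta N^2\le\eta g^2\|z\|^2.
\end{equation}

\emph{Step 4 (the start).} We have $D=\mu+m(1-\eta\mu)\ge\mu\ge L/2$ and
$\mu^2-\delta^2=mL$. Thus
\[
 h\le\mu-\frac{q\delta^2}D=\frac{m(\mu+qL)}D\le m(1+2q),
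\]
and so $m+qh\le2m(1+q^2)$. Multiplying \eqref{eq:energy} by $1+q^2$ and
comparing with \eqref{eq:vn} gives
$\Vn\le\eta(1+q^2)g^2\|z\|^2=\Omega\cdot2\eta\|z\|^2$.
\end{proof}

\section{Panel bound and explicit constants}\label{app:panel}

\begin{proof}[Proof of Theorem~\ref{thm:panel}]
A linear combination of panel entries is a linear estimate, and the
sensitivities are linear in $(a_t)$. It is therefore enough to treat one
estimate. Let $e_{k,r}$ be the variance of the Hermite component of $F$ with
degree $k$ in $\zeta$ and total degree $r$ in the innovations. By Mehler's
formula~\cite{janson}, this component has covariance
$B_{ij}^kC_{ij}^r\,e_{k,r}$ between chains $i$ and $j$, and distinct components
are uncorrelated. Hence
\[
 \Var\widehat\theta=\sum_{k+r\ge1}e_{k,r}\,\frac1{K^2}\sum_{i,j}B_{ij}^kC_{ij}^r.
\]
By Step 1 above, the terms with $k+r=1$ are $\alpha(B)M_0+\alpha(C)M_\xi$. The
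remaining coefficients are nonnegative by the Schur product theorem. For
$k+r\ge2$, the sum over $i,j$ is at most one of $\|B\|_F^2$, $\|C\|_F^2$ and
$\sum_{i,j}|B_{ij}C_{ij}|$. By Cauchy--Schwarz, each coefficient is at most
$\max\{\beta(B),\beta(C)\}$. Proposition~\ref{prop:share} now gives
\eqref{eq:panel}.

For $B=C$ we have
\[
 \Var_C\widehat\theta\le\alpha(C)\Vl+\beta(C)\Vn,\qquad
 \Var_\iid\widehat\theta=(\Vl+\Vn)/K.
\]
If the second variance is zero, so is the first. Otherwise their ratio is at
most $K[(1-s)\alpha(C)+s\beta(C)]$, where $s=\Vn/(\Vl+\Vn)$ lies in
$[0,\Omega/(1+\Omega)]$. The maximum over this interval is at an endpoint and
equals $\mathcal R(C)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:explicit}]
(i) At $\nu=\delta$ the maximizer is the zero of \eqref{eq:sign}. There
\[
 g^2=\frac{\delta^2}{D^2-q^2\delta^2}=\frac{\delta^2}{(m+qm)(m+qL)},
\]
which gives the formula. The inequality follows from $1+q^2<1+q$ and
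$1+q\kappa=1+\kappa-\eta L>\kappa-1$. Finally, $\mathcal R(C_\star)<1$ is
equivalent to $\Omega<K-1$.

(ii) Suppose first that $U$ is smooth. By the symmetry of third derivatives,
the Jacobian of $x\mapsto\nabla^2U(x)z$ is the derivative of $\nabla^2U$ in the
direction $z$. Its Frobenius norm is at most $\rho_F|z|$. Summing
Lemma~\ref{lem:chain}(i) over coordinates gives \eqref{eq:nu} with
$\sigma\rho_F$ in place of $\nu$. In general, keep the law of $X_t$ fixed and
apply this argument to the Hessians of mollifications of $U$. They have the
same Lipschitz bound and converge uniformly to $\nabla^2U$. Since $h(b)\ge m$,
\[
 \Omega\le\frac{1+q^2}2\,\frac{\sigma^2\rho_F^2}{m^2(1+q)^2}
 =\frac{1+q^2}{(1+q)^3}\,\frac{\rho_F^2}{m^3}.
\]

(iii) Use (ii) with $\rho_F=\rho\sqrt d$, together with
$\Omega/(1+\Omega)\le\Omega$.
\end{proof}

\section{Worst-case construction and minimax proof}\label{app:lower}

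For admissible $C$, put
$\mathcal S(C)=K\bigl(\alpha(C)+\Omega\beta(C)\bigr)/(1+\Omega)$.

\begin{lemma}[Reduction to one correlation matrix]\label{lem:lower}
In the setting of Section~\ref{sec:minimax}, fix a noise rule and
$\varepsilon>0$. There are an admissible $\widetilde C$, a smooth potential in
the class, and a time average of one projection whose variance ratio is at
least $\mathcal S(\widetilde C)-\varepsilon$. For the Gaussian coupling with
matrix $C$, one has $\widetilde C=C$. If the innovations sum to zero, then
$\widetilde C$ is zero-sum.
\end{lemma}

\begin{proof}
Fix $0<b<\delta$ and write $h=h(b)$, $g=g(b)$ and $\Omega_b=(1+q^2)g^2/2$.
Throughout, $o(1)$ and $O(\cdot)$ refer to $d\to\infty$ through odd integers,
with $T$ fixed. We prove the claim with $\Omega_b$ in place of $\Omega$, for
potentials whose Hessians have spectrum in $[m-o(1),L+o(1)]$ and fluctuation
\eqref{eq:nu} at most $b+o(1)$.

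This suffices. Apply that statement with $(m+\tau,L-\tau)$ in place of $(m,L)$
and with $b<\min\{\nu,\delta-\tau\}$. The step-size condition is unchanged, and
for large $d$ the potentials belong to the original class. By continuity, the
resulting $\Omega_b$ tends to $\Omega$ as $\tau\downarrow0$ and $b$ approaches
the maximizer in \eqref{eq:omega} from below.

\emph{Step 1 (the potential).} Choose a unit vector $e$ and split $e^\perp$
into two orthogonal subspaces of equal dimension, with projections $P_+$ and
$P_-$. Let $M=P_+-P_-$, so that $Me=0$, $\tr M=0$ and $\|M\|_F^2=d-1$. For
$R>0$, let $\chi_R$ be a smooth even function with
\[
 \chi_R(s)=s^2/2\ \text{ for }|s|\le R,\qquad 0\le\chi_R''\le1,\qquad
 |\chi_R'|\le R+1.
\]
With $R=\sigma\sqrt{d/2}$, define a quadratic form and its truncation by
\[
 Q(x)=\frac{x^\top Mx}{2\sigma\sqrt d},\qquad
 r(x)=\frac{\chi_R(|P_+x|)-\chi_R(|P_-x|)}{\sigma\sqrt d}.
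\]
They agree where $|P_+x|,|P_-x|\le R$. Everywhere,
\[
 \nabla r\perp e,\qquad |\nabla r|\le1+O(d^{-1/2}),\qquad
 \|\nabla^2r\|\le\frac1{\sigma\sqrt d}.
\]
The last bound holds because the radial and tangential eigenvalues
$\chi_R''(s)$ and $\chi_R'(s)/s$ lie in $[0,1]$.

Let $\ell_1=\sqrt{L-h}$ and $\ell_2=\sqrt{h-m}$, so that $\ell_1\ell_2=b$ and
$\ell_1^2+\ell_2^2=L-m$. With $\chi=\chi_{d^{1/4}}$, set
\[
 f(x)=\ell_1e^\top x+\ell_2r(x),\qquad U(x)=\tfrac m2|x|^2+\chi(f(x)).
\]
Then
\begin{equation}\label{eq:hess}
 \nabla^2U=mI+\chi''(f)\,\nabla f\,\nabla f^\top+\ell_2\chi'(f)\nabla^2r.
\end{equation}
The last term has norm $O(d^{-1/4})$, and $|\nabla f|^2\le L-m+o(1)$. The
spectrum therefore lies in $[m-o(1),L+o(1)]$, uniformly in $x$.

\emph{Step 2 (comparison with a Gaussian chain).} Let $X_0=Y_0=0$ and
$Y_{t+1}=qY_t+\sqrt{2\eta}\,\xi_t$. Then $Y_t\sim N(0,s_t\sigma^2I)$, where
$s_t=1-q^{2t}<1$. The ULA update is
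\[
 X_{t+1}=qX_t+\sqrt{2\eta}\,\xi_t-\eta\,\chi'(f(X_t))\nabla f(X_t).
\]
Write $x_t=e^\top X_t$, $r_t=r(X_t)$ and $f_t=f(X_t)$. The variables
$e^\top Y_t$, $r(Y_t)$ and $f(Y_t)$ have mean zero by symmetry. They are
Lipschitz functions of a Gaussian vector, with constants bounded in $d$, so all
their moments are $O(1)$. The same is true of $Q(Y_t)$, a normalized sum of
independent centered terms. Since $|\chi'(s)|\le|s|$,
\[
 |X_{t+1}-Y_{t+1}|\le O(1)\bigl(|X_t-Y_t|+|f(Y_t)|\bigr).
\]
By induction, all moments of $|X_t-Y_t|$, $x_t$, $r_t$ and $f_t$ are $O(1)$ for
$t\le T$.

The law of large numbers now gives $|P_\pm X_t|^2/R^2\to s_t<1$ in probability.
Hence, with probability tending to one,
\begin{equation}\label{eq:good}
 r_t=Q(X_t),\quad \nabla r(X_t)=\frac{MX_t}{\sigma\sqrt d},\quad
 \chi'(f_t)=f_t,\quad \chi''(f_t)=1\qquad(t\le T).
\end{equation}
For a unit vector $z$ we have $\E(z^\top MX_t)^2=O(1)$, uniformly in $z$. Since
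$\nabla r$ is bounded, it follows that $z^\top\nabla r(X_t)\to0$ in $L^2$,
uniformly in $z$. So \eqref{eq:hess} gives
\[
 H_tz=mz+\ell_1^2(e^\top z)\,e+b\,(e^\top z)\nabla r(X_t)+o(1)
 \quad\text{in }L^2,
\]
again uniformly. The first two terms are deterministic, so the fluctuation is
at most $b+o(1)$.

\emph{Step 3 (the time average).} Put
\[
 \gamma_t=Q(Y_{t+1})-q^2Q(Y_t)
 =\frac{q\sqrt{2\eta}\,Y_t^\top M\xi_t}{\sigma\sqrt d}+2\eta\,Q(\xi_t).
\]
On the event \eqref{eq:good}, expanding $Q(X_{t+1})$ gives
\begin{align*}
 r_{t+1}={}&q^2r_t+\gamma_t
 +\frac{q\sqrt{2\eta}\,(X_t-Y_t)^\top M\xi_t}{\sigma\sqrt d}\\
 &-\eta\ell_2f_t\,\frac{(qX_t+\sqrt{2\eta}\,\xi_t)^\top M^2X_t}{\sigma^2d}
 +\eta^2f_t^2\,Q(\nabla f(X_t)).
\end{align*}
The third term tends to zero in probability, because $\xi_t$ is independent of
$X_t-Y_t$. The fraction in the fourth term tends to $qs_t$ in probability. The
last term is $O(f_t^2/\sqrt d)$. Thus
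\begin{equation}\label{eq:limit}
\begin{aligned}
 x_{t+1}&=qx_t-\eta\ell_1f_t+\sqrt{2\eta}\,e^\top\xi_t+o(1),\\
 r_{t+1}&=q^2r_t-\eta q\ell_2s_tf_t+\gamma_t+o(1).
\end{aligned}
\end{equation}
The errors tend to zero in probability. They have bounded fourth moments, as
all other terms in \eqref{eq:limit} do, so they tend to zero in $L^2$.

Subtract $g$ times the second line from the first, and let $y_t=x_t-gr_t$. We
get
\begin{align*}
 \sqrt{2\eta}\,e^\top\xi_t-g\gamma_t={}&y_{t+1}-y_t+\eta mx_t-g(1-q^2)r_t\\
 &+\eta(\ell_1-gq\ell_2)f_t+\eta g\ell_2q^{2t+1}f_t+o(1).
\end{align*}
Substitute $f_t=\ell_1x_t+\ell_2r_t$ in the first term of the second line. The
definition of $g$ gives
\[
 \eta(\ell_1-gq\ell_2)\ell_2=\eta\bigl(b-gq(h-m)\bigr)=\eta gm(1+q)=g(1-q^2),
\]
so $r_t$ cancels. The same identity shows that $\ell_1-gq\ell_2>0$. The
coefficient of $x_t$ is $\omega=\eta m+\eta(\ell_1-gq\ell_2)\ell_1>0$. Define
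\[
 F=\omega\sum_{t=0}^{T-1}e^\top X_t,\qquad
 F_*=\sum_{t=0}^{T-1}\bigl(\sqrt{2\eta}\,e^\top\xi_t-g\gamma_t\bigr).
\]
Summing over $t$ yields $F_*-F=y_T+\eta g\ell_2\sum_{t<T}q^{2t+1}f_t+o(1)$.

The map $\Phi$ is $(q+o(1))$-Lipschitz here, so the proof of
Lemma~\ref{lem:chain}(i) gives the constant $\sigma^2+o(1)$ at every $t$. Both
$y_T$ and $f_t$ are Lipschitz functions of the state. Writing $\sd$ for
standard deviation, we conclude that
\begin{equation}\label{eq:close}
 \sd(F_*-F)\le A_0+o(1),
\end{equation}
where $A_0$ does not depend on $T$ or $d$. This is a statement about one chain.
It holds with the same error for every noise rule and every orientation of
$(e,M)$.

\emph{Step 4 (averaging over rotations).} Run $K$ chains under the given rule,
and put
\[
 \Xi_t=\sum_i\xi_t^{(i)},\quad S_t=\sum_iY_t^{(i)}Y_t^{(i)\top},\quad
 Z_t=S_{t+1}-q^2S_t,\quad
 (\Gamma_t)_{ij}=\frac{Y_t^{(i)\top}Y_t^{(j)}}{\sigma^2d}.
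\]
The joint law of these objects does not depend on $(e,M)$. Given the earlier
draws, $\Xi_t$ has mean zero and $Z_t$ has mean $2\eta KI$. Since $\tr M=0$,
the summands of
\[
 \sum_iF_*^{(i)}=\sum_{t=0}^{T-1}
 \Bigl(\sqrt{2\eta}\,e^\top\Xi_t-\frac{g\tr(MZ_t)}{2\sigma\sqrt d}\Bigr)
\]
are martingale differences.

Replace $(e,M)$ by $(Oe,OMO^\top)$, and let $\Av$ denote the average over Haar
distributed orthogonal $O$. The reflection in $e^\perp$ reverses $e$ and fixes
$M$, so the cross term in each squared summand averages to zero. For a vector
$\Xi$ and a symmetric matrix $Z$,
\[
 \Av\,(e^\top\Xi)^2=\frac{|\Xi|^2}d,\qquad
 \Av\,\bigl(\tr(MZ)\bigr)^2=\frac2{d+2}\Bigl(\|Z\|_F^2-\frac{(\tr Z)^2}d\Bigr).
\]
The second identity is Schur's lemma. Conjugation acts irreducibly on the
traceless symmetric matrices, a space of dimension $(d-1)(d+2)/2$, and
$\|M\|_F^2=d-1$.

The conditional means of $\Xi_t$ and $Z_t$ give
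\begin{align*}
 2\eta\,\E|\Xi_t|^2&=\sigma^2d\;\one^\top\E(\Gamma_{t+1}-q^2\Gamma_t)\one,\\
 \E\|Z_t\|_F^2&=\E\|S_{t+1}\|_F^2-q^4\E\|S_t\|_F^2-4\eta Kq^2\,\E\tr S_t.
\end{align*}
Here $\|S_t\|_F=\sigma^2d\,\|\Gamma_t\|_F$. The one-chain laws alone imply
$\E\tr S_t=O(d)$, $\E(\tr Z_t)^2=O(d^2)$ and $\E\|\Gamma_t\|_F^2=O(1)$.
Therefore, uniformly over noise rules,
\begin{multline}\label{eq:gram}
 \Av\Var\sum_iF_*^{(i)}=\sum_{t=0}^{T-1}\Bigl[
 \sigma^2\,\one^\top\E(\Gamma_{t+1}-q^2\Gamma_t)\one\\
 +\frac{g^2\sigma^2}2\,\E\bigl(\|\Gamma_{t+1}\|_F^2-q^4\|\Gamma_t\|_F^2\bigr)
 \Bigr]+o(1).
\end{multline}
Now $\Gamma_0=0$, $\Gamma_T\succeq0$, $\sigma^2(1-q^2)=2\eta$ and
$g^2\sigma^2(1-q^4)/2=2\eta\Omega_b$. After regrouping and dropping the
nonnegative boundary terms at $T$, the right side is at least
\[
 2\eta\sum_{t=1}^T\E\bigl[\one^\top\Gamma_t\one+\Omega_b\|\Gamma_t\|_F^2\bigr]
 -o(1).
\]
Set
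\[
 \bar s=\frac1T\sum_{t=1}^Ts_t,\qquad
 \widetilde C=\frac1{\bar sT}\sum_{t=1}^T\E\Gamma_t.
\]
This matrix is positive semidefinite with unit diagonal. For a Gaussian
coupling $\E\Gamma_t=s_tC$, so $\widetilde C=C$. For zero-sum innovations
$\Gamma_t\one=0$, so $\widetilde C$ is zero-sum. By Jensen's inequality and
$\bar s\le1$, some orientation satisfies
\begin{equation}\label{eq:num}
 \Var\sum_iF_*^{(i)}\ge2\eta TK^2\bar s^{\,2}
 \bigl(\alpha(\widetilde C)+\Omega_b\beta(\widetilde C)\bigr)-o(1).
\end{equation}

\emph{Step 5 (the ratio).} The variance of $F_*$ for one chain is the same in
every orientation, so it is given by \eqref{eq:gram} with $K=1$. In that case
$\E\Gamma_t=s_t$ and $\E\Gamma_t^2=s_t^2+o(1)$. Since $s_{t+1}-q^2s_t=1-q^2$
and $s_{t+1}+q^2s_t\le1+q^2$,
\begin{equation}\label{eq:den}
 \Var F_*\le2\eta T(1+\Omega_b)+o(1).
\end{equation}
The variance ratio of the time average is $\Var(\sum_iF^{(i)})/(K\Var F)$. By
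\eqref{eq:close}, \eqref{eq:num} and \eqref{eq:den}, its square root is at
least
\[
 \sqrt K\;
 \frac{\bar s\sqrt{2\eta T\bigl(\alpha(\widetilde C)
 +\Omega_b\beta(\widetilde C)\bigr)}-A_0-o(1)}
 {\sqrt{2\eta T(1+\Omega_b)}+A_0+o(1)}.
\]
Choose $T$ large, so that $\bar s$ is close to one and $A_0/\sqrt T$ is small.
Then choose $d$ large. The errors are uniform in $\widetilde C$, because
$\alpha$ and $\beta$ take values in $[0,1]$. This proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
(i) Theorem~\ref{thm:panel} gives the upper bound. A quadratic target has ratio
$K\alpha(C)$, and Lemma~\ref{lem:lower} gives ratios of at least
$\mathcal S(C)-\varepsilon$ for every $\varepsilon>0$. Since
$\mathcal R(C)=\max\{K\alpha(C),\mathcal S(C)\}$, the bounds agree.

(ii) Let $c$ be the average off-diagonal entry of an admissible $C$. Then
$c\ge-1/(K-1)$, with equality exactly when $C$ is zero-sum. By convexity,
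\begin{equation}\label{eq:convex}
 \mathcal S(C)=1+\frac{\sum_{i\ne j}(C_{ij}+\Omega C_{ij}^2)}{K(1+\Omega)}
 \ge1+\frac{(K-1)(c+\Omega c^2)}{1+\Omega}.
\end{equation}
Since $\Omega>0$, equality holds only for $C=C(c)$. On $[-1/(K-1),1]$ the right
side has its unique minimum at $c_{\mathrm{opt}}$, where it equals
$\mathcal R_{\min}<1$. By Lemma~\ref{lem:lower}, every noise rule has
worst-case ratio at least $\mathcal R_{\min}$. At $C(c_{\mathrm{opt}})$ we have
$\alpha<1/K\le\beta$, so $\mathcal R=\mathcal S=\mathcal R_{\min}$ there. Every
other admissible matrix has $\mathcal R\ge\mathcal S>\mathcal R_{\min}$.

(iii) The matrix $\widetilde C$ is now zero-sum, so \eqref{eq:convex} gives
$\mathcal S(\widetilde C)\ge\mathcal S(C_\star)=\mathcal R(C_\star)$.
\end{proof}

\section{Sharpness of the Lipschitz constant}\label{app:lip}

We evaluate the first-order perturbation of a Gaussian chain, as in
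\cite[Theorem~8]{farell}, for a cubic chosen to be extremal.

\begin{proof}[Proof of Proposition~\ref{prop:lip}]
Write $x=(x_1,y)$ with $y\in\R^{d-1}$, and let $W(x)=x_1|y|^2/2-x_1^3/6$. Then
\[
 \nabla^2W(x)=\begin{pmatrix}-x_1&y^\top\\y&x_1I\end{pmatrix},\qquad
 \partial_1W(x)=\tfrac12(|y|^2-x_1^2).
\]
The eigenvalues of this Hessian belong to $\{|x|,-|x|,x_1\}$. It is linear in
$x$, so it is $1$-Lipschitz in operator norm.

Fix a smooth $\psi$ equal to one on $(-\infty,1]$ and to zero on $[2,\infty)$.
For $n\ge1$, put $W_n(x)=W(x)\psi(n^{-1}\log|x|)$. For $j=1,2,3$, the $j$th
derivatives of the cutoff are $O(n^{-1}|x|^{-j})$. Since $W$ is homogeneous of
degree three, $\nabla^2W_n$ is $(1+O(1/n))$-Lipschitz. Moreover, $W_n$ has
compact support, $\nabla W_n\to\nabla W$ pointwise, and
$|\nabla W_n(x)|=O(|x|^2)$ uniformly in $n$.

Take $U(x)=m'|x|^2/2+\varepsilon W_n(x)$, with $m'$ slightly larger than $m$.
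For small $\varepsilon>0$ this satisfies \eqref{eq:assume}, with
$\rho=\varepsilon(1+O(1/n))$. We take limits in the order $\varepsilon\to0$,
$n\to\infty$, $T\to\infty$, $m'\downarrow m$. The final expressions are
continuous in $m'$, so we write $m,q,\sigma$ for the primed quantities.

Start at zero, and define $Y_t^{(i)}$ and $s_t$ as in
Appendix~\ref{app:lower}. Because the innovations sum to zero,
\[
 \varepsilon^{-1}(\bar X_t)_1
 =-\eta\sum_{j<t}q^{t-1-j}\,\frac1K\sum_i\partial_1W_n(X_j^{(i)}).
\]
By dominated convergence, the first two limits turn the right side into
$-\eta\sum_{j<t}q^{t-1-j}J_j$ in $L^2$, where
$J_j=K^{-1}\sum_i\partial_1W(Y_j^{(i)})$. The iid variances converge to those
of the Gaussian chain. Isserlis' formula gives
\[
 \Cov(J_j,J_k)=\tfrac12\,d\,\beta(C)\,\sigma^4\,s_{\min(j,k)}^2\,q^{2|j-k|}.
\]

For the estimate $\sum_{t\le T}(\bar X_t)_1$, the weight of $J_j$ is
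$-(1-q^{T-j})/m$. Hence
\[
 \frac{\Var_C}{\varepsilon^2T}\to
 \frac{d\,\beta(C)\,\sigma^4}{2m^2}\,\frac{1+q^2}{1-q^2},\qquad
 \frac{\Var_\iid}T\to\frac2{K\eta m^2}.
\]
The quotient of these limits is
\[
 K\beta(C)\,d\,\frac{\sigma^6(1+q^2)}8
 =\frac{\|C\|_F^2}K\,\frac d{m^3}\,\frac{1+q^2}{(1+q)^3}.
\]
This proves the first claim.

For the estimate $(\bar X_T)_1$ we have $\Var_\iid\to\sigma^2/K$ and
\[
 \frac{\Var_C}{\varepsilon^2}\to
 \frac{\eta^2d\,\beta(C)\,\sigma^4}2\sum_{j,k\ge0}q^{j+k+2|j-k|}
 =\frac{\eta^2d\,\beta(C)\,\sigma^4}2\,\frac{1+q^3}{(1-q^2)(1-q^3)}.
\]
The quotient is
\[
 \frac{\|C\|_F^2}K\,\frac d{m^3}\,\frac{1-q+q^2}{(1+q)(1+q+q^2)}.
\]
The last factor is at least $1/6$, since $3(1-q+q^2)\ge1+q+q^2$ and $1+q\le2$.
\end{proof}

\section{Convex-target proof}\label{app:convex}

\begin{proof}[Proof of Proposition~\ref{prop:convex}]
Now $\|A(x)\|\le1$. The induction in Lemma~\ref{lem:chain}(i) gives the
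constant $2\eta t$ at step $t$. The proof of part (ii) then gives the factor
$t/(t+1)$ in place of $q^2$. Put $p=\sqrt{1-1/T}$. In the notation of
Appendix~\ref{app:one}, we obtain $N_0=0$, $\|w\|\le pN$ and
$\Vn\le2\eta N^2$.

Apply Step 2 of that appendix with $\mu=\delta=L/2$ and $\lambda=1$. With
$\ell=\eta L/2\le1/2$, it gives
\[
 N\le(1-\ell)pN+\ell\sqrt{\|z\|^2+p^2N^2}.
\]
Moving the first term to the left and squaring,
\[
 (1-p)(1-p+2\ell p)\,N^2\le\ell^2\|z\|^2.
\]
Since $1-p\ge1/(2T)$ and $1-p+2\ell p\ge2\ell$, we have
$N^2\le\ell T\|z\|^2$. Thus Proposition~\ref{prop:share} holds with
$\Omega=\eta LT/2$. The proof of Theorem~\ref{thm:panel} uses the target only
through that proposition and its Step 1, so it applies unchanged.
\end{proof}

\end{document}
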